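\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A short proof of Jiang's independence theorems\\ for Spearman's uniform metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang showed that the largest displacement of a uniform random permutation is asymptotically independent of finitely many Spearman statistics, of finitely many leading rows and columns of the RSK shape, and of any sequence of class functions with a weak limit. We prove the three statements together, in a joint form, by conjugating with one transposition and solving a first order recursion.
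\end{abstract}

\section{Introduction}

A ranking of $n$ objects is an element of the symmetric group $S_n$, and there are many ways to say how far apart two rankings are. One may add up the displacements of the objects, look for a long list of objects ranked in the same order, or count the exchanges that turn one ranking into the other. Spearman's uniform metric $\rho_\infty$ records only the largest displacement. It is natural to ask what the other distances reveal about it when the rankings are uniformly random.

Jiang \cite[Section 7]{Jiang} answered this question in three theorems. As $n\to\infty$, the metric $\rho_\infty$ becomes independent of a fixed number of Spearman's statistics $\rho_q$, of a fixed number of leading rows and columns of the RSK shape, and of any sequence of class functions with a weak limit. The first two theorems are proved there through a planar Poisson process, a geometric study of its extreme point, monotonicity couplings and de-Poissonization. The third has a separate proof, with randomized record maps and estimates on short and long cycles. We know of no other proof of these theorems.

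Here all three come from one elementary inequality on $S_n$, for fixed $n$. To bound $\rho_\infty$ from above is to forbid a list of events $\sigma(i)=j$. Any one of these events can usually be brought about by exchanging two labels in the cycle notation of $\sigma$. The exchange preserves the cycle type, hardly moves the other statistics, and rarely affects the rest of the list. We therefore forbid the events one at a time, and each step multiplies the relevant expectation by nearly $1-1/n$.

This argument occupies Lemmas \ref{one} and \ref{all}, which quote no outside result. It also gives the limit law of $\rho_\infty$, its independence from the three families taken jointly, and the rate $O(\sqrt{\log n/n})$ for class functions. The classical results recalled in Sections \ref{metrics} and \ref{marginals} concern only the other statistics and do not involve $\rho_\infty$.

\section{Metrics on the symmetric group}\label{metrics}

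Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and probabilities refer to a uniform $\sigma\in S_n$. We identify a metric with the distance from $\sigma$ to the identity. Spearman's statistics are
\[
\rho_q(\sigma)=\sum_{i=1}^n|\sigma(i)-i|^q\quad(1\le q<\infty),
\qquad
\rho_\infty(\sigma)=\max_{i\in[n]}|\sigma(i)-i|,
\]
and we put $H=n-\rho_\infty$. Bi-invariant metrics, such as those of Hamming and Cayley, give class functions, that is, functions constant on conjugacy classes.

Let $I_\ell$ and $D_\ell$ be the lengths of the $\ell$th row and the $\ell$th column of the RSK shape of $\sigma$. By Greene's theorem \cite{Greene}, which may serve as the definition, $I_1+\dots+I_\ell$ is the largest size of a union of $\ell$ increasing subsequences of $\sigma$. The same holds for $D_1+\dots+D_\ell$ and decreasing subsequences. Ulam's metric is $n-I_1$.

For $F:S_n\to\R$, we measure the effect of exchanging two labels by
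\[
\delta(F)=\max\{|F(t\sigma t)-F(\sigma)|:\ \sigma\in S_n,\ t\text{ a transposition}\}.
\]
Class functions have $\delta(F)=0$.

\begin{lemma}\label{stable}
We have $\delta(\rho_q)\le4n^q$, $\delta(I_\ell)\le8$ and $\delta(D_\ell)\le8$.
\end{lemma}

\begin{proof}
If $t=(a\ b)$, then $\sigma$ and $t\sigma t$ agree outside the positions $a,b,\sigma^{-1}(a),\sigma^{-1}(b)$. So at most four terms of $\rho_q$ change. Deleting these positions from a union of $\ell$ increasing subsequences of either permutation leaves such a union for the other. Hence $I_1+\dots+I_\ell$ changes by at most $4$, and $I_\ell$ by at most $8$. The same argument applies to $D_\ell$.
\end{proof}

Perturbation bounds of this kind are used in \cite{Jiang} and by Kammoun \cite{Kammoun}.

\section{Asymptotic independence}\label{indep}

A \emph{box} in $\R^d$ is a product of nonempty intervals, which may be unbounded and may or may not contain their endpoints.

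\begin{definition}\label{def}
Random variables $X_n\in\R$ and random vectors $Y_n\in\R^d$ are \emph{asymptotically independent} if
\[
\sup_{x,R}\big|\PP[X_n>x,\ Y_n\in R]-\PP[X_n>x]\,\PP[Y_n\in R]\big|\longrightarrow0,
\]
where $x$ ranges over $\R$ and $R$ over boxes.
\end{definition}

By taking complements and limits, one may replace $X_n>x$ with $X_n\le x$ or $X_n<x$. The definition does not depend on how the coordinates are centered or scaled.

If in addition $X_n$ and $Y_n$ converge weakly to $X$ and $Y$, then their joint distribution functions show that $(X_n,Y_n)$ converges weakly to the product of the two laws. Thus
\[
\E[f(X_n)g(Y_n)]\longrightarrow\E f(X)\,\E g(Y)
\]
for all bounded continuous $f$ and $g$. This is the \emph{weak} asymptotic independence of \cite{Jiang}.

\section{Spearman's statistics and the RSK shape}\label{marginals}

We recall the scales on which these statistics fluctuate. Set
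\[
\tilde\rho_q=\frac{\rho_q-\E\rho_q}{\sqrt{\var\rho_q}},\qquad
\tilde I_\ell=\frac{I_\ell-2\sqrt n}{n^{1/6}},\qquad
\tilde D_\ell=\frac{D_\ell-2\sqrt n}{n^{1/6}}.
\]

We use Hoeffding's variance formula and combinatorial central limit theorem \cite{Hoeffding} in the following form. Let $\varphi$ be continuous on $[0,1]^2$, and let $T_n=\sum_i\varphi(i/n,\sigma(i)/n)$. Then $n^{-1}\var T_n\to v$, and $n^{-1/2}(T_n-\E T_n)$ converges weakly to $N(0,v)$, where $v$ is the squared $L^2$ distance from $\varphi$ to the closed space of functions $\alpha(x)+\beta(y)$. The function $|x-y|^q$ is not of this form. So $\var\rho_q$ has order $n^{2q+1}$, and $\tilde\rho_q$ is asymptotically standard normal. Taking linear combinations shows that finitely many $\tilde\rho_q$ have a joint weak limit.

For fixed $\ell$, the variable $\tilde I_\ell$ converges weakly to the $\ell$th largest point of the Airy point process. This is due to Baik, Deift and Johansson \cite{BDJ} for $\ell=1$, and is proved for all $\ell$ in \cite{BOO,Johansson}. The limit has no atoms, because the intensity measure of that process has a density. Reversing the word $\sigma(1)\cdots\sigma(n)$ shows that $D_\ell$ has the same law as $I_\ell$.

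Thus, for fixed $q$ and $\ell$, each $Z\in\{\tilde\rho_q,\tilde I_\ell,\tilde D_\ell\}$ satisfies
\begin{equation}\label{input}
\delta(Z)=O(n^{-1/6})
\qquad\text{and}\qquad
\sup_{y\in\R}\PP\big[|Z-y|\le n^{-1/12}\big]\longrightarrow0.
\end{equation}
The first assertion follows from Lemma \ref{stable}. The second holds because distribution functions that converge to a continuous distribution function do so uniformly. It will be used only to pass from Lipschitz functions to indicators of boxes.

\section{Spearman's uniform metric and the other statistics}

Fix an integer $0\le m<n$, and let
\[
B=\{(i,j)\in[n]^2:|i-j|\ge n-m\},\qquad
K=\{i\in[n]: i\le m\text{ or }i>n-m\}.
\]
Then $|K|\le2m$, and $B$ consists of $m(m+1)$ ordered pairs of distinct points of $K$. Call the pairs $(u,\sigma(u))$ the \emph{arrows} of $\sigma$, and say that $\sigma$ \emph{avoids} a set of pairs if none of its arrows lies in that set. Thus $H>m$ exactly when $\sigma$ avoids $B$.

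We first show that conditioning on a single arrow has little effect.

\begin{lemma}\label{one}
Let $F:S_n\to[0,1]$, let $A\subset B$, and put $G=F\,1_{\{\sigma\text{ avoids }A\}}$. For every $(i,j)\in B\setminus A$,
\[
\big|\E[G\mid\sigma(i)=j]-\E G\big|\le\delta(F)+\frac{8m}{n}.
\]
\end{lemma}

\begin{proof}
Take $a\in[n]\setminus K$ and let $t=(a\ j)$. Since $t$ fixes $i$, the map $\sigma\mapsto t\sigma t$ is a bijection from $\{\sigma(i)=a\}$ onto $\{\sigma(i)=j\}$. Suppose that $\sigma(i)=a$ and that
\begin{equation}\label{good}
\sigma(a),\ \sigma(j),\ \sigma^{-1}(j)\notin K.
\end{equation}
We compare the arrows of $\sigma$ and $t\sigma t$ that lie in $K\times K$. Those not touching $j$ are the same, because $t$ fixes each point of $K\setminus\{j\}$. By \eqref{good}, $\sigma$ has none that touch $j$. For $t\sigma t$ the only one touching $j$ is $(i,j)$: indeed $\sigma(a)\notin\{a,j\}$, so $t\sigma t(j)=\sigma(a)\notin K$. As $(i,j)\notin A$, either both permutations avoid $A$ or neither does. Hence $|G(t\sigma t)-G(\sigma)|\le\delta(F)$.

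Given $\sigma(i)=a$, each of the three points in \eqref{good} is uniform on a set of size $n-1$. So \eqref{good} fails with conditional probability at most $3|K|/(n-1)$, and
\[
\big|\E[G\mid\sigma(i)=j]-\E[G\mid\sigma(i)=a]\big|\le\delta(F)+\frac{3|K|}{n-1}.
\]
There are at most $n-1$ values $a\notin K$, and for $a\in K$ the left side is at most $1$. Averaging over $a\in[n]$ gives the bound $\delta(F)+4|K|/n\le\delta(F)+8m/n$.
\end{proof}

Now we forbid the pairs of $B$ one after another.

\begin{lemma}\label{all}
For every $F:S_n\to[0,1]$ and every integer $0\le m<n$,
\[
\Big|\E[F\,1_{\{H>m\}}]-\Big(1-\frac1n\Big)^{m(m+1)}\E F\Big|\le\delta(F)+\frac{8m}{n}.
\]
\end{lemma}

\begin{proof}
Call the right side $\epsilon$. List $B$ in any order, and let $G_s$ be $F$ times the indicator that $\sigma$ avoids the first $s$ pairs. If the next pair is $(i,j)$, then
\[
\E G_{s+1}=\E G_s-\frac1n\,\E[G_s\mid\sigma(i)=j].
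\]
By Lemma \ref{one}, this is within $\epsilon/n$ of $(1-1/n)\E G_s$. Since $G_0=F$ and $(1-1/n)\epsilon+\epsilon/n=\epsilon$, induction gives $|\E G_s-(1-1/n)^s\,\E F|\le\epsilon$. Take $s=m(m+1)$.
\end{proof}

\begin{corollary}\label{cor}
For each fixed $x\ge0$ we have $\PP[H>x\sqrt n]\to e^{-x^2}$. Moreover there is an absolute constant $c$ such that, for all $F:S_n\to[0,1]$ and all $x\in\R$,
\begin{equation}\label{cov}
\big|\E[F\,1_{\{H>x\}}]-\PP[H>x]\,\E F\big|\le\delta(F)+c\sqrt{\frac{\log n}{n}}.
\end{equation}
\end{corollary}

\begin{proof}
For the limit law, take $F=1$ and $m=\lfloor x\sqrt n\rfloor$ in Lemma \ref{all}.

In \eqref{cov} we may assume that $x$ is a nonnegative integer, and that $n$ is large enough for $M=\lceil\sqrt{n\log n}\,\rceil$ to be less than $n$. If $x\le M$, then Lemma \ref{all}, applied to $F$ and to $1$, bounds the left side by $\delta(F)+16M/n$. If $x>M$, then both terms on the left lie between $0$ and $\PP[H>M]$, which is at most $1/n+8M/n$ by the same lemma.
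\end{proof}

\begin{remark}
So $H^2/n$ is asymptotically exponential with mean $1$. The mean $1/2$ stated in \cite{Jiang} needs this correction. As a separate check, the union bound $\PP[H\le m]\le m(m+1)/n$ excludes the limit $1-e^{-2x^2}$ for $\PP[H\le x\sqrt n]$ when $x>0$ is small. The independence statements are not affected.
\end{remark}

\begin{remark}
Related limit laws are known. Mladenovi\'c \cite{Mlad} found a Weibull limit for the largest difference between cyclically adjacent entries of a uniform permutation, which is $\rho_\infty$ of a uniform $n$-cycle. Bhattacharya and Mukherjee \cite[Theorem 3.7]{BM} obtained the tail $e^{-x^2}$ for the scaled minimum degree of a uniform permutation graph, another statistic governed by two corners of the permutation matrix.
\end{remark}

\begin{theorem}\label{main}
Let $\sigma$ be uniform on $S_n$. Fix $k\ge1$ and $q_1,\dots,q_k\in[1,\infty)$, and let
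\[
V=(\tilde\rho_{q_1},\dots,\tilde\rho_{q_k},\ \tilde I_1,\dots,\tilde I_k,\ \tilde D_1,\dots,\tilde D_k).
\]
Then, as $n\to\infty$,
\[
\PP[H>x,\ \sigma\in\cC,\ V\in R]-\PP[H>x]\;\PP[\sigma\in\cC,\ V\in R]\longrightarrow0,
\]
uniformly over $x\in\R$, unions $\cC$ of conjugacy classes, and boxes $R\subset\R^{3k}$. When $R=\R^{3k}$, the difference is $O(\sqrt{\log n/n})$. In particular, $(n-\rho_\infty)/\sqrt n$ is asymptotically independent of $(V,f_n)$ for every sequence of real class functions $f_n$.
\end{theorem}

\begin{proof}
When $R=\R^{3k}$, apply \eqref{cov} to $F=1_\cC$, which has $\delta(F)=0$. For a general box, put $r=n^{-1/12}$ and
\[
F=1_\cC\cdot\max\Big(0,\ 1-\frac{\dist(V,R)}{r}\Big),
\]
with distance taken in the maximum norm. Conjugation preserves $1_\cC$, so the first part of \eqref{input} gives $\delta(F)=O(n^{-1/6}/r)=O(n^{-1/12})$. The left side of \eqref{cov} therefore tends to $0$, uniformly in $x$, $\cC$ and $R$.

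Now $F$ equals the indicator of $\{\sigma\in\cC,\ V\in R\}$ unless some coordinate of $V$ is within $r$ of an endpoint of the corresponding side of $R$. There are at most $6k$ endpoints, so by the second part of \eqref{input} this has probability $o(1)$, uniformly in $R$. Replacing $F$ by the indicator thus changes each term on the left of \eqref{cov} by $o(1)$, which proves the convergence.

For the last assertion, let $\cC$ be the inverse image of an interval under $f_n$.
\end{proof}

\begin{remark}
The three theorems of \cite{Jiang} are special cases.
\begin{enumerate}
\item Take $q_\ell=\ell$ and keep only $(\tilde\rho_1,\dots,\tilde\rho_k)$. This vector has a weak limit by Section \ref{marginals}, and $H/\sqrt n$ has one by Corollary \ref{cor}. Section \ref{indep} then gives weak asymptotic independence.
\item Keep only the rows and columns, and let the sides of the box be half-lines. This is the asymptotic factorization of threshold probabilities stated in \cite{Jiang}. The centering printed there is $\sqrt{2n}$ rather than $2\sqrt n$; uniformity over boxes covers both.
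\item Keep only $f_n$. If it has a weak limit, Section \ref{indep} again gives weak asymptotic independence.
\end{enumerate}
\end{remark}

\section{Acknowledgement}

The three independence theorems are due to Jiang \cite{Jiang}, as is the idea that a few points decide $\rho_\infty$ while barely affecting $\rho_q$ or the RSK shape. The two devices combined here also have precedents. Forcing a value $\sigma(i)=j$ by a transposition is a standard coupling in Poisson approximation \cite[Chapter 4]{BHJ}, and Diaconis, Evans and Graham \cite[Section 6]{DEG} exchange two labels in the cycle notation in order to apply Stein's method within a conjugacy class. Excluding rare events one at a time is familiar from Boppana and Spencer's proof of Janson's inequality \cite{BS} and from the Lov\'asz local lemma, which Lu and Sz\'ekely \cite{LS} used for the asymptotic enumeration of permutations.

\end{document}
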